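# Variance-Aware Offline Reinforcement Learning in Linear MDPs without Uniform Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpest known guarantees for offline reinforcement learning in linear Markov decision processes bound the suboptimality by $\sqrt d$ times a variance-weighted norm of the features, where $d$ is the feature dimension. They require the data to cover every feature direction. We remove this requirement and reduce the leading term.

Our first algorithm replaces $\sqrt d$ by $\sqrt{\min\{d,\log|\mathcal A|\}}$, where $\mathcal A$ is the action set and the state space is arbitrary. Our second algorithm pays only for the norm of the comparator's expected feature. With $K$ episodes, horizon $H$ and single-policy concentrability $C$, its leading term is $\widetilde O(\sqrt{dH^3C/K})$. We prove matching lower bounds for both leading terms. Under partial coverage our variance weights contain a correction for uncertainty about future values, and we show that no algorithm can attain the uncorrected bound.

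## 1 Introduction

In *offline reinforcement learning* (offline RL), the learner chooses a policy from trajectories logged by a behavior policy $\mu$. Large state spaces call for function approximation, and the linear MDP (Jin et al., 2020) is the standard model in which to seek sharp rates. For this model, Yin et al. (2022, Theorem 3.2) combined pessimism with variance-weighted regression. Up to a term of order $1/K$, their guarantee is

$$
v^\star-v^{\widehat\pi}\le \widetilde O\Big(\sqrt d\sum_{h=1}^H\mathbb E_{\pi^\star}\|\phi(s_h,a_h)\|_{(\Lambda_h^\star)^{-1}}\Big),\tag{1}
$$

where $\Lambda_h^\star$ is the feature covariance weighted by the inverse conditional variance of $V^\star_{h+1}$. Xiong et al. (2023) observed that the proof needs independence across time steps. They established (1) for trajectory data, with a smaller sample requirement. Two issues remain.

- Both results assume that the feature covariance under $\mu$ has smallest eigenvalue $\kappa>0$, and both need $K$ to exceed a polynomial in $1/\kappa$. One poorly explored direction voids the guarantee, even if no good policy uses it. Di et al. (2024) leave open whether such instance-dependent bounds are possible under partial coverage.
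- The lower bound that Yin et al. give for the factor $\sqrt d$ uses exponentially many actions. With few actions, (1) can be loose. For tabular MDPs it exceeds the bound of Yin and Wang (2021) by $\sqrt{|\mathcal S||\mathcal A|}$.

This paper addresses both issues through one question.

> ***What can variance information achieve in a linear MDP when only the comparator policy is covered?***

### 1.1 Related works

**Offline RL with tabular models.** Under single-policy concentrability $C$, the optimal rate is $\sqrt{|\mathcal S|H^3C/K}$ (Xie et al., 2021b; Li et al., 2024). Yin and Wang (2021) give an instance-dependent refinement.

**Offline RL with linear models.** Pessimistic value iteration (Jin et al., 2021) needs no coverage assumption but ignores variances. So does the actor-critic method of Zanette et al. (2021), which gives $\sqrt{dH^4C/K}$ once values are rescaled to $[0,H]$. Xie et al. (2021a) and Neu and Okolo (2024) obtain related guarantees for discounted problems. Nguyen-Tang et al. (2023) prove fast rates under a gap condition. Liu et al. (2026) and Zheng (2026) study weaker representation conditions.

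**Variance-aware studies.** Variance-weighted regression was used for online RL by Zhou et al. (2021) and for policy evaluation by Min et al. (2021). The offline learning results of Yin et al. (2022), Xiong et al. (2023) and Di et al. (2024) all assume uniform coverage. Wang et al. (2025) obtain variance-dependent bounds under partial coverage. Their bounds scale with the complexity of a class of transition models, which $d$ does not control in a linear MDP.

**Techniques we borrow.** Splitting a value function into a reference and an advantage follows Zhang et al. (2020), Xie et al. (2021b) and Xiong et al. (2023). Adding an uncertainty term to the regression weights follows Zhou and Gu (2022). Confidence widths of order $\sqrt{\log|\mathcal A|}$ are classical in linear bandits (Auer, 2002; Chu et al., 2011). Dominating all occupancies by one measure is the idea behind coverability (Xie et al., 2023). Our second algorithm builds on the critic of Zanette et al. (2021) and the contracted features of Cassel and Rosenberg (2024). As in Golowich and Moitra (2024), its actor runs online linear optimization over features.

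### 1.2 Our contribution

Theorem 3.1 gives a variance-aware bound for every behavior policy and every sample size. Its leading factor is $\sqrt\ell$, where $\ell$ can be as small as $\min\{d,\log(e|\mathcal A|)\}$. Theorem 3.3 moves the expectation inside the norm, again without a coverage assumption. To our knowledge, it gives the first optimal horizon dependence for linear MDPs under single-policy concentrability. Theorem 3.5 shows that the leading terms are tight. Theorem 3.6 shows that (1) cannot hold unchanged under partial coverage.

The table omits logarithmic factors.

| Result | Coverage | Episodes needed | Leading term |
|---|---|---|---|
| Yin et al. (2022) | $\kappa>0$ | $dH^{12}/\kappa^5$ | $\sqrt d\sum_h\mathbb E_{\pi^\star}\Vert\phi_h\Vert_{(\Lambda_h^\star)^{-1}}$ |
| Xiong et al. (2023) | $\kappa>0$ | $d^2H^6/\kappa$ | $\sqrt d\sum_h\mathbb E_{\pi^\star}\Vert\phi_h\Vert_{(\Lambda_h^\star)^{-1}}$ |
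| **Corollary 3.2** | $\kappa>0$ | $d^2H^4/(\ell\kappa)$ | $\sqrt\ell\sum_h\mathbb E_{\pi^\star}\Vert\phi_h\Vert_{(\Lambda_h^\star)^{-1}}$ |
| Zanette et al. (2021) | single policy | any | $\sqrt{dH^4C/K}$ |
| **Corollary 3.4** | single policy | $d^3H^4C$ | $\sqrt{dH^3C/K}$ |

## 2 Preliminaries

### 2.1 Problem settings

**Linear MDPs.** An episodic MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial distribution $d_1$, transitions $P_h$ and mean rewards $r_h$. Observed rewards lie in $[0,1]$.

**Definition 2.1.** The MDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if there are vectors $\theta_h$ and vectors of signed measures $\nu_h$ such that
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle .$$
Writing $\nu_hf=\int f\,d\nu_h$, we require $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\nu_hf\|_2\le\sqrt d\,\|f\|_\infty$.

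If $\mathcal A$ is infinite, we assume that each set $\phi(s,\mathcal A)$ is compact and that the selections made by the algorithms are measurable.

**Values.** Let $V_h^\pi$ and $V_h^\star$ be the usual value functions, let $v^\pi=\mathbb E_{d_1}V_1^\pi$, and let $\pi^\star$ be a policy that is optimal from every state and step. We write
$$\mathcal T_hV=r_h+P_hV,\qquad \mathrm{Var}_hV=P_hV^2-(P_hV)^2 .$$
Inside $\mathbb E_\pi$, a function indexed by $h$ is evaluated at $(s_h,a_h)$, and $\phi_h=\phi(s_h,a_h)$. The truncation of $x$ to $[a,b]$ is $[x]_{[a,b]}$.

**Offline data.** The learner receives $n=4K$ independent episodes generated by an unknown policy $\mu$. We split them into folds $\mathcal D_1,\dots,\mathcal D_4$ of size $K$ and write $\phi_h^k=\phi(s_h^k,a_h^k)$. The notation $\widetilde O$ hides absolute constants and powers of $\log(2dHK/\delta)$, where $\delta$ is the failure probability.

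### 2.2 Coverage measures

Our main theorems assume nothing about $\mu$. The following quantities appear in their conclusions. Let $\Sigma_h^p=\mathbb E_\mu[\phi_h\phi_h^\top]$, let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and set

$$
\kappa=\min_h\lambda_{\min}(\Sigma_h^p),\qquad
C^\pi=\max_h\Big\|\frac{\mathrm d d_h^\pi}{\mathrm d d_h^\mu}\Big\|_\infty,\qquad
\chi^\pi=\frac1H\sum_{h=1}^H\mathbb E_\pi\|\phi_h\|^2_{(\Sigma_h^p+I/K)^{-1}} .
$$

The last is the weakest of the three, since $\chi^\pi\le\min\{1/\kappa,\ dC^\pi\}$.

For comparison with (1), define
$$\sigma_h^{\star2}=\max\{1,\mathrm{Var}_hV^\star_{h+1}\},\qquad
\Lambda_h^\star=\sum_{k=1}^{n}\frac{\phi_h^k\phi_h^{k\top}}{\sigma_h^{\star2}(s_h^k,a_h^k)}+I,\qquad \Lambda_h^{\star p}=\mathbb E\Lambda_h^\star .$$
Earlier papers use a smaller ridge and part of the data, which only enlarges (1).

## 3 Algorithm

**Motivation.** Variance weights are computed for a preliminary value function $\bar V$. They remain valid for another function $V$ only if $\|V-\bar V\|_\infty$ is small. Earlier analyses obtain this from uniform coverage, which makes both functions uniformly close to $V^\star$. Under partial coverage, $V^\star$ cannot be learned uniformly. We therefore force $V$ to stay near $\bar V$, and show that the restriction costs only the *square* of the comparator's uncertainty.

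### 3.1 Clipped variance-aware value iteration

The inputs are a variance floor $\tau\in[1,H]$ and a number $\ell$ with $\min\{d,\log(e|\mathcal A|)\}\le\ell\le d$. For a large absolute constant $c_0$, set

$$
L=c_0\log(2dHK/\delta),\qquad M=dH^2/\ell,\qquad\lambda=L/M,\qquad\rho=\tau\sqrt{\ell/d}.
$$

For $j=1,2$, let $\Sigma_h^{(j)}=\sum_{k\in\mathcal D_j}\phi_h^k\phi_h^{k\top}+LI$. For a function $y$ of the reward and the next state, let
$$\mathsf R_h[y]=\phi^\top(\Sigma_h^{(2)})^{-1}\sum_{k\in\mathcal D_2}\phi_h^k\,y(r_h^k,s_{h+1}^k)$$
be its ridge prediction.

**Algorithm 1 (reference and weights).** Set $\bar V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $b_h=50H\sqrt{dL}\,\|\phi\|_{(\Sigma_h^{(1)})^{-1}}$ and $\bar Q_h=\mathsf R_h[r+\bar V_{h+1}]-b_h$.
2. Set $\bar V_h(s)=[\max_a\bar Q_h(s,a)]_{[0,H-h+1]}$, and let $\bar\pi_h(s)$ be a maximizing action.
3. Set $\widehat{\mathrm{Var}}_h=\mathsf R_h[\bar V_{h+1}^2]-\big([\mathsf R_h[\bar V_{h+1}]]_{[0,H]}\big)^2$.
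4. Set $\widehat\sigma_h^2=\big[\tau^2+\widehat{\mathrm{Var}}_h+4Hb_h+b_h^2\big]_{[\tau^2,M]}$.

The other two folds are used for weighted regression. For $j=3,4$ and $f:\mathcal S\to\mathbb R$, define

$$
\Lambda_h^{(j)}=\sum_{k\in\mathcal D_j}\frac{\phi_h^k\phi_h^{k\top}}{\widehat\sigma_h^2(s_h^k,a_h^k)}+\lambda I,\qquad
\widehat w_h(f)=(\Lambda_h^{(4)})^{-1}\sum_{k\in\mathcal D_4}\phi_h^k\,\frac{r_h^k+(\bar V_{h+1}+f)(s_{h+1}^k)}{\widehat\sigma_h^2(s_h^k,a_h^k)} .
$$

**Algorithm 2 (ClipVI).** Run Algorithm 1 and set $f_{H+1}=0$. For $h=H,\dots,1$:

1. Set $\Gamma_h=25\sqrt{\ell L}\,\|\phi\|_{(\Lambda_h^{(3)})^{-1}}$ and $\widehat Q_h=\phi^\top\widehat w_h(f_{h+1})-\Gamma_h$.
2. Set $f_h(s)=[\max_a\widehat Q_h(s,a)-\bar V_h(s)]_{[0,\rho]}$.
3. If $f_h(s)>0$, let $\widehat\pi_h(s)$ maximize $\widehat Q_h(s,\cdot)$. Otherwise let $\widehat\pi_h(s)=\bar\pi_h(s)$.

ClipVI uses only ridge regressions and maximizations over actions. It needs no knowledge of any coverage measure.

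### 3.2 Main result

We state the bound first with the algorithm's weights and then with weights determined by the instance. Define

$$
u_h=H\sqrt d\,\|\phi\|_{(K\Sigma_h^p+I)^{-1}},\qquad
U_h(s)=\min\Big\{H,\ \mathbb E_{\pi^\star}\Big[\sum_{t=h}^Hu_t\,\Big|\,s_h=s\Big]\Big\}.
$$

Thus $U_h(s)$ measures the uncertainty met by $\pi^\star$ when it starts from $s$. Let

$$
\omega_h=Hu_h+u_h^2+P_hU_{h+1}^2,\qquad
\sigma_h^{\circ2}=\min\{M,\ \tau^2+\mathrm{Var}_hV_{h+1}^\star+\omega_h\},
$$
$$
\Lambda_h=K\,\mathbb E_\mu[\phi_h\phi_h^\top/\widehat\sigma_h^2]+\lambda I,\qquad
\Lambda_h^\circ=K\,\mathbb E_\mu[\phi_h\phi_h^\top/\sigma_h^{\circ2}]+\lambda I .
$$

The expectations are over a fresh episode.

**Theorem 3.1.** *For every linear MDP, every $\mu$ and every $K\ge1$, with probability at least $1-\delta$ the output of ClipVI satisfies, for all policies $\pi$ simultaneously,*

$$
v^\pi-v^{\widehat\pi}\le\widetilde O\Big(\sqrt\ell\sum_{h=1}^H\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}+\frac{dH^4\chi^\pi}{\rho K}\Big).
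$$

*The same bound holds with $\Lambda_h^\circ$ in place of $\Lambda_h$.*

Under uniform coverage, both the correction $\omega_h$ and the remainder disappear.

**Corollary 3.2.** *Suppose $\kappa>0$, $\tau=1$ and $K\ge cLd^2H^4/(\ell\kappa)$ for a large absolute constant $c$. With probability at least $1-\delta$, ClipVI satisfies, for all $\pi$,*

$$
v^\pi-v^{\widehat\pi}\le\widetilde O\Big(\sqrt\ell\sum_{h=1}^H\mathbb E_\pi\|\phi_h\|_{(\Lambda_h^\star)^{-1}}\Big).
$$

**Comparing to Yin et al. (2022).** With $\ell=d$, Corollary 3.2 gives (1) with no additive term. It needs $\widetilde O(dH^4/\kappa)$ episodes instead of $\widetilde O(dH^{12}/\kappa^5)$. It also drops their condition that the standardized Bellman noise be bounded by $\sqrt d$. When $\log(e|\mathcal A|)<d$, the smallest choice of $\ell$ improves the leading term by $\sqrt{d/\log(e|\mathcal A|)}$.

**Comparing to Xiong et al. (2023) and Di et al. (2024).** For linear MDPs these papers also have the leading term (1), so the same improvement applies. For every admissible $\ell$, our sample requirement is smaller than that of Xiong et al. by a factor $\ell H^2$. Theorem 3.1 remains informative when $\kappa=0$.

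**Comparing to Yin and Wang (2021).** For tabular features, Corollary 3.2 gives
$$\widetilde O\Big(\sqrt{\log(e|\mathcal A|)}\sum_{h,s,a}d_h^{\pi^\star}(s,a)\sqrt{\frac{\sigma_h^{\star2}(s,a)}{Kd_h^\mu(s,a)}}\Big).$$
This is their leading term, up to logarithms and the floor on the variance.

### 3.3 SwitchAC: moving the expectation inside the norm

For large action sets, we improve (1) in a different way, by imposing pessimism only on the initial value. Clipping would make the resulting critic nonconvex. We instead let the policy switch to $\bar\pi$ at a random time. Take $\ell=d$, so that $\rho=\tau$, and define

$$
g_h=(\bar V_h-\bar Q_h)^+,\qquad p_h=\frac{\tau}{\tau+g_h+3b_h},\qquad
\psi_h=p_h\cdot\big(\phi,\,-\bar V_h/H\big)\in\mathbb R^{d+1}.
$$

For $\vartheta\in\mathbb R^{d+1}$, let $z_h^\vartheta(s)$ be the Euclidean projection of $\vartheta$ onto the convex hull of $\psi_h(s,\mathcal A)$. For $x\in\mathbb R^d$, let
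$$f_h^{\vartheta,x}(s)=\langle z_h^\vartheta(s),(x,H)\rangle .$$

A sequence $(\vartheta_1,\dots,\vartheta_H)$ defines a *switching policy*. At step $h$, it draws $a$ from a distribution under which $\psi_h(s,a)$ has mean $z_h^{\vartheta_h}(s)$. With probability $p_h(s,a)$ it plays $a$. Otherwise it follows $\bar\pi$ at this step and at all later steps.

**Algorithm 3 (SwitchAC).** Run Algorithm 1. Set $\beta=14\sqrt{dL}$, $R=31H\sqrt d$, $N=\lceil4H^2R^2(K+d)\rceil$ and $\vartheta_h^1=0$. For $t=1,\dots,N$:

1. *Critic.* Write $f_h=f_h^{\vartheta_h^t,x_h}$ and $f_{H+1}=0$. Let $x^t$ be a solution and $J_t$ the value of
$$\min_{x_1,\dots,x_H}\ \frac1K\sum_{k\in\mathcal D_4}f_1(s_1^k)\quad\text{subject to}\quad\|x_h-\widehat w_h(f_{h+1})\|_{\Lambda_h^{(4)}}\le\beta\ \text{ for all }h.$$
2. *Actor.* Set $\vartheta_h^{t+1}=\vartheta_h^t+(x_h^t,H)/(R\sqrt N)$ for all $h$.

Output the switching policy of an iterate $\vartheta^t$ with the largest $J_t$.

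The critic solves a second-order cone program with a nonempty compact feasible set. SwitchAC therefore uses polynomially many convex programs and projections, which we treat as solved exactly. For finite $\mathcal A$, each projection is a quadratic program in $|\mathcal A|$ variables.

**Theorem 3.3.** *For every linear MDP, every $\mu$ and every $K\ge1$, with probability at least $1-\delta$ the output of SwitchAC satisfies, for all policies $\pi$ simultaneously,*

$$
v^\pi-v^{\widehat\pi}\le\widetilde O\Big(\sqrt d\sum_{h=1}^H\|\mathbb E_\pi\phi_h\|_{\Lambda_h^{-1}}+\frac{dH^4\chi^\pi}{\tau K}\Big).
$$

*The same bound holds with $\Lambda_h^\circ$ in place of $\Lambda_h$. Under the conditions of Corollary 3.2 it holds with $\Lambda_h^\star$.*

Yin et al. (2022, Theorem 3.3) state a bound of this form for nonnegative features under uniform coverage. Their remainder is $\widetilde O(dH^4/(\kappa K))$, and they ask whether its dependence on $\kappa$ can be removed. Theorem 3.3 replaces $1/\kappa$ by the single-policy quantity $\chi^\pi$ and allows arbitrary features.

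**Corollary 3.4.** *Take $\tau=\sqrt H$, and let $\mathrm{rk}^\pi=\max_h\operatorname{rank}\mathbb E_\pi[\phi_h\phi_h^\top]$. Each of the following holds with probability at least $1-\delta$, for all $\pi$:*

$$
\begin{aligned}
\text{SwitchAC:}\quad v^\pi-v^{\widehat\pi}&\le\widetilde O\Big(\sqrt{\frac{dH^3C^\pi}{K}}+\frac{d^2H^{7/2}C^\pi}{K}\Big),\\
\text{ClipVI:}\quad v^\pi-v^{\widehat\pi}&\le\widetilde O\Big(\sqrt{\frac{\ell\,\mathrm{rk}^\pi H^3C^\pi}{K}}+\frac{d^{5/2}H^{7/2}C^\pi}{K}\Big).
\end{aligned}
$$

Hence $\widetilde O(dH^3C^\pi/\varepsilon^2)$ episodes suffice for accuracy $\varepsilon\le1/(d\sqrt H)$. This is a factor $H$ fewer than the bound of Zanette et al. (2021) requires. In a tabular MDP, a deterministic Markov policy has $\mathrm{rk}^\pi\le|\mathcal S|$, so ClipVI recovers the optimal tabular leading term up to logarithms.

We close with two lower bounds. Below, $c$ and $c'$ are positive absolute constants.

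**Theorem 3.5 (Minimax lower bound).** *Let $S,m\ge1$ and $H\ge2$ be integers, let $q\in(0,1]$, and let $n\ge SHm^2/q$. There is a family of linear MDPs with $d=S(m+1)+2$ and $|\mathcal A|=2^m+1$, sharing their features and behavior policy. Every member has $\kappa>0$ and an optimal policy with*

$$
C^{\pi^\star}\le\frac{2^m}{q},\qquad\sum_h\mathbb E_{\pi^\star}\|\phi_h\|_{(\Lambda_h^{\star p})^{-1}}\le c'\sqrt{\frac{mSH^3}{qn}} .
$$

*Every algorithm using $n$ episodes has $\mathbb E[v^\star-v^{\widehat\pi}]\ge c\,m\sqrt{SH^3/(qn)}$ on some member.*

Here $m\asymp\log|\mathcal A|$, so the factor $\sqrt{\min\{d,\log|\mathcal A|\}}$ is necessary. Taking $S=1$ and using Jensen's inequality shows that $\sqrt d$ is necessary in Theorem 3.3. Taking $m=1$ and $q=2/C$ gives the lower bound $\Omega(\sqrt{dH^3C/n})$ for every $C\ge2$.

**Theorem 3.6 (A correction to the variance is necessary).** *Let $H\ge4$ and $n\ge H^4$. There are two linear MDPs with $d=3$ and four actions, sharing their features and behavior policy, both of which satisfy*

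$$
\chi^{\pi^\star}\le6H,\qquad\sum_h\mathbb E_{\pi^\star}\|\phi_h\|_{(\Lambda_h^{\star p})^{-1}}\le\frac{4H}{\sqrt n}.
$$

*For every algorithm, in one of the two MDPs, $v^\star-v^{\widehat\pi}\ge H^2/(32\sqrt n)$ with probability at least $1/4$.*

Take $n$ to be a large fixed power of $H$. The theorem then rules out Theorems 3.1 and 3.3 with $\Lambda_h^{\star p}$ in place of $\Lambda_h^\circ$, for any algorithm and any remainder of the form $\mathrm{poly}(d,H,\chi^{\pi^\star})/n$.

## 4 Proof Overview

Let $A_h=\mathcal T_h\bar V_{h+1}-\bar V_h$ and $\bar v=\mathbb E_{d_1}\bar V_1$. For every policy, including history-dependent ones, telescoping gives

$$
v^\pi-\bar v=\mathbb E_\pi\sum_{h=1}^HA_h.\tag{2}
$$

The first stage ensures that $A_h\le2b_h$ everywhere and that $A_h\ge0$ along $\bar\pi$. A trajectory can therefore gain at most $2B$ over the reference, where
$$B=\sum_{h=1}^Hb_h(s_h,a_h).$$

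Both second-stage algorithms estimate this gain by functions bounded by $\rho$. Uniform convergence over these functions costs $\rho\sqrt d/\tau=\sqrt\ell$ in the weighted norm. The reference is independent of $\mathcal D_4$ and needs no uniform convergence. Its confidence intervals need only hold at most states, because one finite measure dominates the state distributions of all policies. A union bound over actions then suffices.

It remains to bound the cost of keeping the gain below $\rho$. For ClipVI, a stopping argument gives $\mathbb E_\pi(2B-\rho)^+$. For SwitchAC, a pathwise inequality gives $18\,\mathbb E_\pi B^2/\tau$. Both are at most quadratic in $B$, and both involve only the comparator's trajectory.

## 5 Discussion and Conclusion

Variance weighting in linear MDPs does not require uniform coverage, and the factor $\sqrt d$ in (1) is needed only for exponentially large action sets.

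Several limitations remain. We do not claim that the remainders are optimal, and the first bound of Corollary 3.4 matches the lower bound only when $K\gtrsim d^3H^4C^\pi$. The remainder in Theorem 3.3 involves second moments of the comparator's features, so the bound of Zanette et al. (2021) can be smaller when only their mean is covered. As in earlier work, the variances have a floor, and optimality is in the minimax sense. Our use of independent folds also excludes adaptively collected data.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Cassel and Rosenberg (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065.
- Chu, Li, Reyzin and Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Di, Zhao, He and Gu (2024). Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. *ICLR*.
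- Golowich and Moitra (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. *RLC*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Liu, Snyder and Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Min, Wang, Zhou and Gu (2021). Variance-aware off-policy evaluation with linear function approximation. *NeurIPS*.
- Neu and Okolo (2024). Offline RL via feature-occupancy gradient ascent. arXiv:2405.13755.
- Nguyen-Tang, Yin, Gupta, Venkatesh and Arora (2023). On instance-dependent bounds for offline reinforcement learning with linear function approximation. *AAAI*.
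- Shalev-Shwartz (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wang, Zhou, Lui and Sun (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Xie, Cheng, Jiang, Mineiro and Agarwal (2021a). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xie, Jiang, Wang, Xiong and Bai (2021b). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xiong, Zhong, Shi, Shen, Wang and Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*.
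- Yin, Duan, Wang and Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. *ICLR*. arXiv:2203.05804.
- Yin and Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
- Zanette, Wainwright and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
- Zhou and Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, Gu and Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

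# Appendix

## A Notation List

| Symbol | Meaning |
|---|---|
| $G_h$ | $K\Sigma_h^p+LI$ |
| $A_h$ | $\mathcal T_h\bar V_{h+1}-\bar V_h$ |
| $g_h$ | $(\bar V_h-\bar Q_h)^+$ |
| $B$ | $\sum_hb_h(s_h,a_h)$ |
| $w_h(f)$ | $\theta_h+\nu_h(\bar V_{h+1}+f)$, so that $\phi^\top w_h(f)=\bar V_h+A_h+P_hf$ |

**Probabilities.** The upper bounds use $O(H)$ events, each failing with probability at most $3d^{3/2}e^{-L/10}$. We say that such events hold *with high probability* (w.h.p.). For large $c_0$, they all hold together with probability at least $1-\delta$.

**Small classes.** A class of functions on $\mathcal S$ is *$D$-small* if its members are bounded by $D$ in absolute value and it contains a $(D/K)$-net in the supremum norm of size at most $e^{dL/2}$.

Every subset of a ball of radius $r$ in $\mathbb R^p$ contains an $\varepsilon$-net of size at most $(1+2r/\varepsilon)^p$. Each class used below is a Lipschitz image of such a subset, with $p\le3d$. Its radius, its Lipschitz constant and $K/D$ are all at most $(2dHKL)^{O(1)}$. These classes are therefore small once $c_0$ is large.

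## B Proofs in Section 3.2

### B.1 The reference and the weights

**Lemma B.1.** *With high probability, the following hold for all $h$ and all $(s,a)$.*

- *(a)* $-g_h\le A_h\le2b_h-g_h$, *and* $A_h(s,\bar\pi_h(s))\ge0$.
- *(b)* $\min\{M,\ \tau^2+\mathrm{Var}_h\bar V_{h+1}+Hb_h+b_h^2\}\le\widehat\sigma_h^2\le\tau^2+\mathrm{Var}_h\bar V_{h+1}+7Hb_h+b_h^2$.
- *(c)* $\frac12\Lambda_h\preceq\Lambda_h^{(j)}\preceq\frac32\Lambda_h$ *for* $j=3,4$, *and* $28\sqrt{\ell L}\,\|\phi\|_{(\Lambda_h^{(4)})^{-1}}\le b_h\le71\sqrt L\,u_h$.
- *(d)* $\Lambda_h^{-1}\preceq O(L)\,(\Lambda_h^\circ)^{-1}$.

*Proof.* Lemma E.1 gives $\frac12G_h\preceq\Sigma_h^{(j)}\preceq\frac32G_h$ for $j=1,2$. In particular, $b_h\le50\sqrt{2L}\,u_h\le71\sqrt L\,u_h$.

**Step 1: parts (a) and (b).** Condition on $\mathcal D_1$. For $h<H$, the function $\bar V_{h+1}$ belongs to the fixed class
$$\big\{[\max_a(\phi(\cdot,a)^\top w-b_{h+1}(\cdot,a))]_{[0,H-h]}:\ \|w\|_2\le KH\big\}.$$
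For $h=H$, use the class $\{0\}$. The class is $H$-small, and the class of its squares is $H^2$-small. Apply Lemma E.2 to $\mathcal D_2$ with unit weights. Since $\|\phi\|_{(\Sigma_h^{(2)})^{-1}}\le\sqrt3\|\phi\|_{(\Sigma_h^{(1)})^{-1}}$ and $12\sqrt3\le50$, we obtain

$$
|\mathsf R_h[r+\bar V_{h+1}]-\mathcal T_h\bar V_{h+1}|\le b_h,\quad
|\mathsf R_h[\bar V_{h+1}]-P_h\bar V_{h+1}|\le b_h,\quad
|\mathsf R_h[\bar V_{h+1}^2]-P_h\bar V_{h+1}^2|\le Hb_h .
$$

The first inequality gives $\bar Q_h\le\mathcal T_h\bar V_{h+1}\le\bar Q_h+2b_h$. Since $0\le\mathcal T_h\bar V_{h+1}\le H-h+1$, we have $\bar V_h=\max\{0,\max_a\bar Q_h\}$ and $g_h=\bar V_h-\bar Q_h$. Part (a) follows. The other two inequalities give $|\widehat{\mathrm{Var}}_h-\mathrm{Var}_h\bar V_{h+1}|\le3Hb_h$, which proves (b).

**Step 2: part (c).** Since $\widehat\sigma_h^2\le M$, we have $\Lambda_h\succeq G_h/M$. Therefore

$$
\|\phi\|_{\Lambda_h^{-1}}^2\le M\|\phi\|_{G_h^{-1}}^2\le\min\Big\{\frac ML,\ \frac{3b_h^2}{2\cdot50^2\,\ell L}\Big\}.\tag{3}
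$$

By (b), the right side is at most $\widehat\sigma_h^2/L$. Condition on $\mathcal D_1,\mathcal D_2$ and apply Lemma E.1 to the vectors $\phi/\widehat\sigma_h$. This gives the matrix inequalities. Combining them with (3) and $28\sqrt3\le50$ gives the lower bound on $b_h$.

**Step 3: part (d).** Apply (2) from state $s$ at step $h$, once to $\bar\pi$ and once to $\pi^\star$. By (a),
$$0\le V_h^\star-\bar V_h\le142\sqrt L\,U_h .$$
Hence $\mathrm{Var}_h\bar V_{h+1}\le2\mathrm{Var}_hV_{h+1}^\star+O(L)P_hU_{h+1}^2$. Together with (b) and $\widehat\sigma_h^2\le M$, this gives $\widehat\sigma_h^2\le O(L)\sigma_h^{\circ2}$, and (d) follows. ∎

We record two consequences. By (c) and Cauchy–Schwarz,

$$
\mathbb E_\pi B^2\le71^2L\,dH^4\chi^\pi/K.\tag{4}
$$

Next, the vector $w_0=\nu_1(\mathcal S)$ satisfies $\phi^\top w_0\equiv1$ and $\|w_0\|_{\Lambda_1}^2\le K/\tau^2+\lambda d\le L(K+d)/\tau^2$. By Cauchy–Schwarz, every policy satisfies

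$$
\frac{\tau}{\sqrt{K+d}}\le\sqrt L\,\|\mathbb E_\pi\phi_1\|_{\Lambda_1^{-1}}\le\sqrt L\,\mathbb E_\pi\|\phi_1\|_{\Lambda_1^{-1}}.\tag{5}
$$

### B.2 Bounding the regression error

**Lemma B.2.** *Let $\mathcal F_2,\dots,\mathcal F_{H+1}$ be $\rho$-small classes determined by $\mathcal D_1,\mathcal D_2,\mathcal D_3$. With high probability, there are sets $\mathcal X_h\subseteq\mathcal S$ with $\sup_\pi\mathbb P_\pi(s_h\in\mathcal X_h)\le e^{-L/2}$ such that*

$$
|\phi(s,a)^\top(\widehat w_h(f)-w_h(f))|\le14\sqrt{\ell L}\,\|\phi(s,a)\|_{(\Lambda_h^{(4)})^{-1}}
$$

*for all $h$, $s\notin\mathcal X_h$, $a\in\mathcal A$ and $f\in\mathcal F_{h+1}$. If $\ell=d$, then also $\|\widehat w_h(f)-w_h(f)\|_{\Lambda_h^{(4)}}\le14\sqrt{dL}$.*

*Proof.* Fix $h$. Condition on the first three folds and on the step-$h$ state-action pairs of $\mathcal D_4$. This determines whether parts (b) and (c) of Lemma B.1 hold at step $h$, and we assume they do. The pairs $(r_h^k,s_{h+1}^k)$ remain independent. Write $\Lambda=\Lambda_h^{(4)}$, and let a subscript $k$ denote evaluation at $(s_h^k,a_h^k)$.

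**Step 1: the reference in a fixed direction.** Let $\varepsilon_k$ be $r_h^k+\bar V_{h+1}(s_{h+1}^k)$ minus its conditional mean. Then
$$E:=\widehat w_h(0)-w_h(0)=\Lambda^{-1}\sum_k\phi_k\varepsilon_k/\widehat\sigma_k^2-\lambda\Lambda^{-1}w_h(0).$$
Fix $x$ with $\|x\|_{\Lambda^{-1}}=1$. Put $t=\sqrt{\ell L}$ and $\alpha_k=x^\top\Lambda^{-1}\phi_k/\widehat\sigma_k^2$, so that $\sum_k\alpha_k^2\widehat\sigma_k^2\le1$. We claim that
$$\mathbb E\,e^{\pm t\alpha_k\varepsilon_k}\le e^{2t^2\alpha_k^2\widehat\sigma_k^2}.$$

If $\widehat\sigma_k^2=M$, this is Hoeffding's lemma, because $\varepsilon_k$ ranges over an interval of length $H\le\sqrt M$. Otherwise, Lemma B.1(b,c) gives
$$\mathbb E\varepsilon_k^2\le2\widehat\sigma_k^2,\qquad|t\alpha_k\varepsilon_k|\le\frac{tH\|\phi_k\|_{\Lambda^{-1}}}{\widehat\sigma_k^2}\le\frac{Hb_k}{\widehat\sigma_k^2}\le1 .$$
The claim then follows from $e^y\le1+y+y^2$ for $|y|\le1$.

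Markov's inequality now gives $\mathbb P(|\sum_k\alpha_k\varepsilon_k|>3t)\le2e^{-t^2}$. The ridge term contributes at most $\sqrt\lambda\,\|w_h(0)\|_2\le\sqrt\lambda\,H\sqrt d=t$. By homogeneity, every fixed $x$ satisfies

$$
\mathbb P\big(|x^\top E|>4\sqrt{\ell L}\,\|x\|_{\Lambda^{-1}}\big)\le2e^{-\ell L}.\tag{6}
$$

**Step 2: the case $\ell=d$.** Apply (6) to $x=\Lambda^{1/2}z$, with $z$ in a $\frac12$-net of the unit sphere of size at most $5^d$. This gives $\|E\|_\Lambda\le8\sqrt{dL}$ w.h.p. Take $\mathcal X_h=\emptyset$.

**Step 3: the case $\ell<d$.** Now $2|\mathcal A|\le e^\ell$. Let $\mathcal X_h$ be the set of states $s$ at which the event in (6) occurs for some $x=\phi(s,a)$. Each fixed state lies in $\mathcal X_h$ with probability at most $e^{\ell-\ell L}\le e^{1-L}$.

Let $\gamma_1=d_1$. For $h\ge2$, let $\gamma_h=\sum_{i=1}^d|\nu_{h-1}^{(i)}|$ be the sum of the total variation measures of the coordinates of $\nu_{h-1}$. Definition 2.1 gives $\gamma_h(\mathcal S)\le d^{3/2}$ and $P_{h-1}(\cdot\mid s,a)\le\gamma_h$ for all $(s,a)$. Thus $\gamma_h$ dominates the law of $s_h$ under every policy.

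By Fubini's theorem, $\mathbb E\gamma_h(\mathcal X_h)\le d^{3/2}e^{1-L}$. Markov's inequality gives $\gamma_h(\mathcal X_h)\le e^{-L/2}$ w.h.p.

**Step 4: the advantage.** We have
$$\widehat w_h(f)-w_h(f)-E=\Lambda^{-1}\sum_k\phi_kf(s_{h+1}^k)/\widehat\sigma_k^2-\nu_hf .$$
By Lemma E.2, w.h.p. its $\Lambda$-norm is at most $6\rho\sqrt{dL}/\tau=6\sqrt{\ell L}$ for all $f\in\mathcal F_{h+1}$. Adding the bound on $E$ completes the proof. ∎

### B.3 Proof of Theorem 3.1

The function $f_h$ belongs to
$$\mathcal F_h=\big\{[\max_a(\phi(\cdot,a)^\top w-\Gamma_h(\cdot,a))-\bar V_h]_{[0,\rho]}:\ \|w\|_2\le2KH/\lambda\big\}.$$
This class is $\rho$-small and is determined by the first three folds. Put $\mathcal F_{H+1}=\{0\}$. Lemma B.2, Lemma B.1(c) and $14\sqrt3\le25$ show that, outside $\mathcal X_h$,

$$
\widehat Q_h-\bar V_h\le A_h+P_hf_{h+1}\le\widehat Q_h-\bar V_h+2\Gamma_h.\tag{7}
$$

**Step 1: the learned policy.** For every $s$,
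$$f_h(s)\le(A_h+P_hf_{h+1})(s,\widehat\pi_h(s))+2H\,\mathbf 1\{s\in\mathcal X_h\}.$$
For $s\in\mathcal X_h$, this holds because $f_h\le H$, $A_h\ge-H$ and $f_{h+1}\ge0$. For other states it follows from (7) if $f_h(s)>0$, and from Lemma B.1(a) if $f_h(s)=0$. Summing along $\widehat\pi$ and using (2),

$$
v^{\widehat\pi}-\bar v\ge\mathbb E_{d_1}f_1-2H^2e^{-L/2}.\tag{8}
$$

**Step 2: the comparator.** Let $T$ be the first step with $f_h(s_h)=\rho$, and let $T=H+1$ if there is none. For $h<T$ the upper truncation is inactive, so $f_h(s_h)\ge\widehat Q_h(s_h,a_h)-\bar V_h(s_h)$. By (7) and the bound $A_h+P_hf_{h+1}\le2H$, on the event $\{h<T\}$ we have
$$A_h\le f_h-P_hf_{h+1}+2\Gamma_h+2H\,\mathbf 1\{s_h\in\mathcal X_h\}.$$
This event is determined by $s_1,\dots,s_h$. Hence
$$\mathbb E_\pi\sum_{h<T}(f_h-P_hf_{h+1})=\mathbb E_{d_1}f_1-\rho\,\mathbb P_\pi(T\le H).$$
The remaining steps satisfy $\sum_{h\ge T}A_h\le2B\,\mathbf 1\{T\le H\}$. By (2),
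$$v^\pi-\bar v\le\mathbb E_{d_1}f_1+2\sum_h\mathbb E_\pi\Gamma_h+\mathbb E_\pi(2B-\rho)^++2H^2e^{-L/2}.$$

**Step 3: conclusion.** Subtract (8). For large $c_0$ we have $4H^2e^{-L/2}\le(K+d)^{-1/2}$. Using (5) and Lemma B.1(c),

$$
v^\pi-v^{\widehat\pi}\le72\sqrt{\ell L}\sum_h\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}+\mathbb E_\pi(2B-\rho)^+.\tag{9}
$$

Since $(2B-\rho)^+\le B^2/\rho$, inequality (4) gives the first claim. Lemma B.1(d) gives the second. ∎

### B.4 Proof of Corollary 3.2

We have $u_h\le H\sqrt{d/(\kappa K)}$ everywhere. If $c\ge142^2$, then
$$2B\le142\sqrt L\,H^2\sqrt{d/(\kappa K)}\le\sqrt{\ell/d}=\rho ,$$
so the last term of (9) vanishes.

Also $Hu_h\le1$ and $U_h\le1$. Hence $\omega_h\le3$ and $\sigma_h^{\circ2}\le5\sigma_h^{\star2}$. Let $Y_h=K\mathbb E_\mu[\phi_h\phi_h^\top/\sigma_h^{\star2}]$, so that $Y_h\succeq(K\kappa/H^2)I\succeq LI$. Lemma E.1, applied to $\phi/\sigma_h^\star$ on all $4K$ episodes, gives w.h.p.

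$$
\Lambda_h^\star\preceq\tfrac32(4Y_h+I)\preceq8Y_h\preceq40\Lambda_h^\circ.\tag{10}
$$

Combine (9), (10) and Lemma B.1(d). ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

### C.1 Proof of Theorem 3.3

Let $\mathcal F_{H+1}=\{0\}$ and
$$\mathcal F_h=\{f_h^{\vartheta,x}:\ \|\vartheta\|_2\le\sqrt N,\ \|(x,H)\|_2\le R,\ \|f_h^{\vartheta,x}\|_\infty\le\tau\}.$$
Projections are nonexpansive, so
$$\|f_h^{\vartheta,x}-f_h^{\vartheta',x'}\|_\infty\le R\|\vartheta-\vartheta'\|_2+\|x-x'\|_2 .$$
These classes are therefore $\tau$-small, and they are determined by $\mathcal D_1,\mathcal D_2$. Lemma B.2 gives

$$
\|\widehat w_h(f)-w_h(f)\|_{\Lambda_h^{(4)}}\le\beta\qquad\text{for all }f\in\mathcal F_{h+1}.\tag{11}
$$

Hoeffding's inequality on a net of $\mathcal F_1$ gives, w.h.p. and for all $f\in\mathcal F_1$,

$$
\Big|\frac1K\sum_{k\in\mathcal D_4}f(s_1^k)-\mathbb E_{d_1}f\Big|\le2\tau\min\Big\{1,\sqrt{\frac{dL}K}\Big\}\le\varepsilon_0:=3\tau\sqrt{\frac{dL}{K+d}}.\tag{12}
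$$

**Step 1: the critic stays in these classes.** Suppose that $f\in\mathcal F_{h+1}$, $\|\vartheta\|_2\le\sqrt N$, and $\Delta=w_h(f)-x$ satisfies $\|\Delta\|_{\Lambda_h^{(4)}}\le2\beta$. We claim that $f_h^{\vartheta,x}\in\mathcal F_h$.

First, $\|x\|_2\le2H\sqrt d+2\beta/\sqrt\lambda=30H\sqrt d$, so $\|(x,H)\|_2\le R$. Second, Lemma B.1(c) gives $|\phi^\top\Delta|\le b_h$. By Lemma B.1(a),
$$|\langle\psi_h,(x,H)\rangle|=p_h\,|A_h+P_hf-\phi^\top\Delta|\le p_h(g_h+3b_h+\tau)=\tau .$$
Since $z_h^\vartheta(s)$ is an average of vectors $\psi_h(s,a)$, the claim follows.

Write $f_h^t=f_h^{\vartheta_h^t,x_h^t}$ and $\Delta_h^t=w_h(f_{h+1}^t)-x_h^t$. Use induction on $t$ and, within each round, backward induction on $h$. The claim, (11) and the critic's constraints give

$$
\|\vartheta_h^t\|_2\le\frac{t-1}{\sqrt N},\quad\|(x_h^t,H)\|_2\le R,\quad f_h^t\in\mathcal F_h,\quad\|\Delta_h^t\|_{\Lambda_h^{(4)}}\le2\beta,\quad|\phi^\top\Delta_h^t|\le b_h.\tag{13}
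$$

**Step 2: pessimism.** Fix $t$, and let $\pi^t$ be the switching policy of $\vartheta^t$. Define $F_{H+1}=0$, $x_h^\circ=w_h(F_{h+1})$ and $F_h=f_h^{\vartheta_h^t,x_h^\circ}$. Step 1 with $\Delta=0$ shows that $F_h\in\mathcal F_h$. By (11), $x^\circ$ is feasible for the critic.

Moreover,
$$F_h(s)=\mathbb E_a\big[p_h(s,a)(A_h+P_hF_{h+1})(s,a)\big],$$
where $a$ is the action drawn by $\pi^t$. So $F_1$ is the expected sum of the $A_h$ collected before the switch. After the switch, all terms are nonnegative. By (2) and (12),
$$v^{\pi^t}-\bar v\ge\mathbb E_{d_1}F_1\ge J_t-\varepsilon_0 .$$
The output maximizes $J_t$. Applying (12) again,

$$
v^{\widehat\pi}-\bar v\ge\frac1N\sum_t\mathbb E_{d_1}f_1^t-2\varepsilon_0.\tag{14}
$$

**Step 3: decomposing the comparator's value.** Along a trajectory of $\pi$, let $W_0=1$ and $W_h=\prod_{j\le h}p_j(s_j,a_j)$. Put $q_h^t=\langle\psi_h,(x_h^t,H)\rangle$. Since
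$$A_h-\phi^\top\Delta_h^t=\phi^\top x_h^t-\bar V_h-P_hf_{h+1}^t,$$
we have
$$\mathbb E_\pi[W_h(A_h-\phi_h^\top\Delta_h^t)]=\mathbb E_\pi[W_{h-1}q_h^t-W_hf_{h+1}^t(s_{h+1})].$$
Sum over $h$ and use (2) to obtain

$$
v^\pi-\bar v=\mathbb E_{d_1}f_1^t
+\underbrace{\sum_h\mathbb E_\pi[\phi_h]^\top\Delta_h^t}_{\text{(i)}}
+\underbrace{\sum_h\mathbb E_\pi[W_{h-1}(q_h^t-f_h^t)]}_{\text{(ii)}}
+\underbrace{\mathbb E_\pi\sum_h(1-W_h)(A_h-\phi_h^\top\Delta_h^t)}_{\text{(iii)}}.\tag{15}
$$

By (13) and Lemma B.1(c), term (i) is at most $2\sqrt2\,\beta\sum_h\|\mathbb E_\pi\phi_h\|_{\Lambda_h^{-1}}$.

For term (ii), apply Lemma E.3 at each $(h,s)$, with $\eta=1/(R\sqrt N)$ and $\|\psi_h\|_2^2\le2$. It gives $\sum_t(q_h^t(s,a)-f_h^t(s))\le2R\sqrt N$ for every $a$. The weights $W_{h-1}$ lie in $[0,1]$ and do not depend on $t$. So the average of (ii) over $t$ is at most $2HR/\sqrt N\le(K+d)^{-1/2}$.

**Step 4: the cost of switching.** Lemma B.1(a) and (13) give $A_h-\phi^\top\Delta_h^t\le3b_h-g_h$. The sequence $Z_h=1-W_h$ is nondecreasing, starts at $Z_0=0$, and satisfies
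$$Z_h-Z_{h-1}=W_h\,\frac{g_h+3b_h}{\tau}\le\frac{g_h+3b_h}{\tau}.$$
Consequently,
$$\sum_hZ_h(g_h+3b_h)\ge\tau\sum_hZ_h(Z_h-Z_{h-1})\ge\frac{\tau Z_H^2}2 .$$
On every trajectory, therefore,
$$\sum_hZ_h(3b_h-g_h)=6\sum_hZ_hb_h-\sum_hZ_h(g_h+3b_h)\le6Z_HB-\frac{\tau Z_H^2}{2}\le\frac{18B^2}{\tau}.$$
Thus term (iii) is at most $18\,\mathbb E_\pi B^2/\tau$.

**Step 5: conclusion.** Average (15) over $t$ and subtract (14):
$$v^\pi-v^{\widehat\pi}\le40\sqrt{dL}\sum_h\|\mathbb E_\pi\phi_h\|_{\Lambda_h^{-1}}+\frac{18\,\mathbb E_\pi B^2}{\tau}+2\varepsilon_0+\frac1{\sqrt{K+d}} .$$
By (5), the last two terms are $\widetilde O(\sqrt d\,\|\mathbb E_\pi\phi_1\|_{\Lambda_1^{-1}})$. Inequality (4) gives the stated remainder. The versions with $\Lambda_h^\circ$ and $\Lambda_h^\star$ follow from Lemma B.1(d) and (10). ∎

### C.2 Proof of Corollary 3.4

**Step 1: total variance.** Let $X_h=\bar V_h-P_h\bar V_{h+1}=r_h-A_h$. Then $X_h\ge-2b_h$, so $X_h^+\le X_h+2b_h$. Also $\mathbb E_\pi\sum_hX_h=\bar v\le H$. Shifting the index in the second moments,
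$$\sum_h\mathbb E_\pi\mathrm{Var}_h\bar V_{h+1}\le\sum_h\mathbb E_\pi\big[\bar V_h^2-(P_h\bar V_{h+1})^2\big]\le2H\sum_h\mathbb E_\pi X_h^+\le2H^2+4H\,\mathbb E_\pi B .$$
With $\tau^2=H$, Lemma B.1(b) gives
$$\sum_h\mathbb E_\pi\widehat\sigma_h^2\le3H^2+11H\,\mathbb E_\pi B+\mathbb E_\pi B^2=O(H^2+\mathbb E_\pi B^2).$$
By Cauchy–Schwarz, (4) and $\chi^\pi\le dC^\pi$,

$$
\sum_h\sqrt{\frac{C^\pi\,\mathbb E_\pi\widehat\sigma_h^2}{K}}\le\widetilde O\Big(\sqrt{\frac{H^3C^\pi}{K}}+\frac{dH^{5/2}C^\pi}{K}\Big).\tag{16}
$$

**Step 2: change of measure.** The matrix $\Xi_h=\mathbb E_\pi[\phi_h\phi_h^\top/\widehat\sigma_h^2]$ has rank at most $\mathrm{rk}^\pi$ and satisfies $\Xi_h\preceq(C^\pi/K)\Lambda_h$. For every $x$, Cauchy–Schwarz gives $(\mathbb E_\pi\phi_h^\top x)^2\le\mathbb E_\pi\widehat\sigma_h^2\cdot x^\top\Xi_hx$. Hence
$$\|\mathbb E_\pi\phi_h\|_{\Lambda_h^{-1}}^2\le\frac{C^\pi}{K}\,\mathbb E_\pi\widehat\sigma_h^2 .$$
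Similarly,
$$\big(\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}\big)^2\le\mathbb E_\pi\widehat\sigma_h^2\cdot\operatorname{tr}(\Lambda_h^{-1}\Xi_h)\le\frac{\mathrm{rk}^\pi C^\pi}{K}\,\mathbb E_\pi\widehat\sigma_h^2 .$$
Insert these bounds and (16) into Theorems 3.3 and 3.1. The stated remainders follow from $\chi^\pi\le dC^\pi$, $\ell\,\mathrm{rk}^\pi\le d^2$ and $\rho\ge\sqrt{H/d}$. ∎

## D Proofs of the Lower Bounds

We use two standard facts. Bernoulli distributions with means $p,p'\in[\frac14,\frac34]$ have KL divergence at most $\frac{16}3(p-p')^2$. By Pinsker's inequality, KL divergence at most $\frac13$ implies total variation distance less than $\frac12$.

### D.1 Proof of Theorem 3.5

The construction combines the waiting states of Xie et al. (2021b) with the hypercube actions of Zanette et al. (2021).

**Construction.** The states are $1,\dots,S$ and two absorbing states $+$ and $-$. The reward is $1$ at $+$ and $0$ elsewhere. The initial distribution puts mass $\frac14$ on each absorbing state and $\frac1{2S}$ on each other state. The action set is $\{\pm1\}^m\cup\{0\}$.

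Let $\varepsilon=\sqrt{SH/(8qn)}$, so that $\varepsilon m\le\frac12$. An instance is indexed by vectors $\zeta_{h,i}\in\{\pm1\}^m$. From $(i,a)$ at step $h$, the process stays at $i$ with probability $1-1/H$. It moves to $\pm$ with probability $(1\pm\varepsilon\langle a,\zeta_{h,i}\rangle)/(2H)$.

At state $i$, the behavior policy plays a uniform element of $\{\pm1\}^m$ with probability $q$, and plays $0$ otherwise. The optimal policy plays $\zeta_{h,i}$. Both play $0$ at the absorbing states.

**Linearity.** Each absorbing state has its own unit feature vector. State $i$ has its own block of $m+1$ coordinates, in which
$$\phi(i,a)=\Big(\frac{\sqrt3}2,\ \frac{a}{2\sqrt m}\Big),\qquad
\nu_hf=\Big(\frac2{\sqrt3}P_hf(i,0),\ \frac{\varepsilon\sqrt m}{H}\big(f(+)-f(-)\big)\zeta_{h,i}\Big).$$
For $\|f\|_\infty\le1$, this block of $\nu_hf$ has squared norm at most $\frac43+\frac14\le m+1$. So Definition 2.1 holds.

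**Coverage.** Under every policy,
$$\mathbb P(s_h=i)=\varpi_h:=\frac{(1-1/H)^{h-1}}{2S}\in\Big[\frac1{2eS},\frac1{2S}\Big].$$
The occupancy ratio of $\pi^\star$ to $\mu$ is $2^m/q$ at these states and at most $\frac32$ at the absorbing states.

We have $\sigma_h^{\star2}(i,a)\le H$, because the state changes with probability $1/H$. The $i$th block of $\Sigma_h^p$ is $\varpi_h\operatorname{diag}(\frac34,\frac q{4m}I_m)$, and each absorbing state has probability at least $\frac14$. Hence $\kappa>0$ and
$$\|\phi(i,a)\|^2_{(\Lambda_h^{\star p})^{-1}}\le\frac{H(1+m/q)}{n\varpi_h},\qquad\|\phi(\pm,a)\|^2_{(\Lambda_h^{\star p})^{-1}}\le\frac4n .$$
Summing over $h$ gives the stated upper bound.

**Testing.** Let $\bar a_{h,i}\in[-1,1]^m$ be the mean action of $\widehat\pi$ given $s_h=i$. It is determined by $\widehat\pi$ alone, because the probability of staying depends on neither the action nor $\zeta$. Then
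$$v^\star-v^{\widehat\pi}=\frac{\varepsilon}{2H}\sum_{h,i,j}\varpi_h(H-h)(1-\zeta_{h,i,j}\,\bar a_{h,i,j}).$$

Flipping $\zeta_{h,i,j}$ affects only episodes that leave $i$ at step $h$ under a nonzero action. Their expected number is at most $nq/(2SH)$. In each, the probability of moving to $+$ changes by $\varepsilon$. The two data distributions therefore have KL divergence at most $\frac{nq}{2SH}\cdot\frac{16\varepsilon^2}3=\frac13$.

For uniformly random $\zeta$, it follows that $\mathbb E[\zeta_{h,i,j}\bar a_{h,i,j}]\le\frac12$. The average suboptimality is thus at least $\varepsilon m(H-1)/(16e)$, which proves the theorem. ∎

### D.2 Proof of Theorem 3.6

**Construction.** Let $\varepsilon=H/(4\sqrt n)\le1/(4H)$ and $y=H-2$. The states are the initial state $s_0$ and three states $+,-,o$. With $e_1,e_2,e_3$ the standard basis, the four actions at $s_0$ have features
$$e_1,\qquad\tfrac12(e_1+e_2),\qquad e_2,\qquad e_3 .$$
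Set $\phi(+,\cdot)=e_3$, $\phi(-,\cdot)=e_2$, $\phi(o,1)=e_1$, and $\phi(o,a)=e_2$ for $a\ne1$.

The rewards are deterministic, with $\theta_1=\varepsilon ye_1$, $\theta_2=0$ and $\theta_h=e_3$ for $h\ge3$. Writing $\delta_s$ for a point mass, the instances $\mathcal M_j$, $j\in\{0,1\}$, have
$$\nu_1=\big((1-2j\varepsilon)\delta_++2j\varepsilon\,\delta_o,\ \ \tfrac12(\delta_++\delta_o),\ \ \delta_+\big).$$
For $h\ge2$, let $\nu_h=(\delta_+,\delta_-,\delta_+)$ in $\mathcal M_0$ and $\nu_h=(\delta_-,\delta_-,\delta_+)$ in $\mathcal M_1$. All coordinates of $\nu_h$ are probability measures, so Definition 2.1 holds.

At step 1, the behavior policy plays actions 2 and 3 with probability $H^{-2}$ each. In all other cases it plays action 4.

**Values and coverage.** In $\mathcal M_0$ we have $V_2^\star(+)=V_2^\star(o)=y$. In $\mathcal M_1$ we have $V_2^\star(+)=y$ and $V_2^\star(o)=0$. The optimal action values at $s_0$ are therefore
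$$\mathcal M_0:\ y\cdot\big(1+\varepsilon,\ 1+\tfrac\varepsilon2,\ 1,\ 1\big),\qquad
\mathcal M_1:\ y\cdot\big(1-\varepsilon,\ \tfrac34-\tfrac\varepsilon2,\ \tfrac12,\ 1\big).$$
The optimal trajectory has features $e_1,e_3,\dots,e_3$ in $\mathcal M_0$ and $e_3,\dots,e_3$ in $\mathcal M_1$.

At every step, $e_3$ has probability at least $\frac12$ under $\mu$. It is orthogonal to all other features and leads to a deterministic transition. At step 1, the identity $e_1=2\phi(s_0,2)-\phi(s_0,3)$ gives $\|e_1\|^2_{(\Sigma_1^p)^{-1}}\le5H^2$. Also $\sigma_1^\star\equiv1$ in $\mathcal M_0$. Both instances thus satisfy
$$\chi^{\pi^\star}\le5H+2\le6H,\qquad\sum_h\mathbb E_{\pi^\star}\|\phi_h\|_{(\Lambda_h^{\star p})^{-1}}\le\frac{(\sqrt5+\sqrt2)H}{\sqrt n}\le\frac{4H}{\sqrt n}.$$

**Testing.** The data distributions differ only in the probability of reaching $o$ after action 2, which is $\frac14$ or $\frac14+\varepsilon$. Their KL divergence is at most $nH^{-2}\cdot\frac{16}3\varepsilon^2=\frac13$.

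Let $\mathcal E$ be the event that $\widehat\pi$ plays action 1 at $s_0$ with probability at least $\frac12$. Then $\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge\frac12$. On $\mathcal E^c$ in $\mathcal M_0$, and on $\mathcal E$ in $\mathcal M_1$, the suboptimality is at least $\varepsilon y/4\ge H^2/(32\sqrt n)$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Covariance concentration).** *Let $x_1,\dots,x_m$ be i.i.d. vectors in $\mathbb R^d$, let $\lambda_0>0$, and put $G=m\mathbb E[x_1x_1^\top]+\lambda_0I$. If $\|x_1\|^2_{G^{-1}}\le1/L$ almost surely, then with probability at least $1-2de^{-L/10}$,*
$$\tfrac12G\preceq\sum_kx_kx_k^\top+\lambda_0I\preceq\tfrac32G .$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). If $Y_k$ are independent, centered, symmetric $d\times d$ matrices with $\|Y_k\|\le a$ and $\|\sum_k\mathbb EY_k^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+at/3}\Big).$$
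Apply it to $Y_k=G^{-1/2}(x_kx_k^\top-\mathbb Ex_kx_k^\top)G^{-1/2}$, with $a=v=1/L$ and $t=\frac12$. ∎

**Lemma E.2 (Uniform regression error).** *Consider the step-$h$ transitions of one fold. Fix, independently of that fold, a weight function $\sigma\ge\tau_0>0$ on $\mathcal S\times\mathcal A$, a number $0<\lambda_0\le L/\tau_0^2$, and a $D$-small class $\mathcal F$. Let $\Lambda=\sum_k\phi_k\phi_k^\top/\sigma_k^2+\lambda_0I$. With high probability, for all $f\in\mathcal F$,*
$$\Big\|\Lambda^{-1}\sum_k\phi_kf(s_{h+1}^k)/\sigma_k^2-\nu_hf\Big\|_\Lambda\le\frac{6D\sqrt{dL}}{\tau_0}.$$
*The same holds with $f(s_{h+1}^k)$, $\nu_hf$ and $D$ replaced by $r_h^k$, $\theta_h$ and $1$.*

*Proof.* Condition on the step-$h$ state-action pairs, and let $\varepsilon_k(f)=f(s_{h+1}^k)-\phi_k^\top\nu_hf$. The error equals
$$\Lambda^{-1}\sum_k\phi_k\varepsilon_k(f)/\sigma_k^2-\lambda_0\Lambda^{-1}\nu_hf .$$
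The second term has $\Lambda$-norm at most $\sqrt{\lambda_0d}\,D\le D\sqrt{dL}/\tau_0$.

For a unit vector $z$, the coefficients $\alpha_k=z^\top\Lambda^{-1/2}\phi_k/\sigma_k^2$ satisfy $\sum_k\alpha_k^2\le\tau_0^{-2}$. For fixed $f$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_k\alpha_k\varepsilon_k(f)>\frac{D\sqrt{2dL}}{\tau_0}\Big)\le e^{-dL}.$$
Take a union bound over a $\frac12$-net of the sphere and the net of $\mathcal F$. With probability at least $1-5^de^{-dL/2}$, the first term has $\Lambda$-norm at most $2D\sqrt{2dL}/\tau_0$ for every $f$ in the net.

Passing to a general $f$ changes each $\varepsilon_k$ by at most $2D/K$, and so changes the norm by at most $2D/\tau_0$. The claim follows from $1+2\sqrt2+2\le6$. The proof for rewards is the same. ∎

**Lemma E.3 (Lazy projections; Shalev-Shwartz, 2012, Section 2.6).** *Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space, let $\eta>0$, and let $y_1,\dots,y_N$ be arbitrary vectors. Let $z_t$ be the projection of $\eta\sum_{i<t}y_i$ onto $\mathcal K$. Then, for every $z\in\mathcal K$,*
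$$\sum_{t=1}^N\langle z-z_t,y_t\rangle\le\frac{\|z\|_2^2}{2\eta}+\eta\sum_{t=1}^N\|y_t\|_2^2 .$$
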